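\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{AR(1) sequence with random coefficients: A sharp continuity condition for the limit to have a density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the recursion $X_n=\rho_nX_{n-1}+\epsilon_n$ driven by i.i.d.\ pairs $(\rho_n,\epsilon_n)$. Assume that $\E\log|\rho_1|<0$, that $\rho_1$, $1/\rho_1$ and $\epsilon_1$ have a finite moment of some positive order, and that the recursion has no fixed point. Let $V_m$ be the mean number of scales, among the first $m$ dyadic ones, at which the law of $(\rho_1,\epsilon_1)$ splits. We show that the limit law of $X_n$ has a density if $V_m/\log m\to\infty$. The convergence is then in total variation whenever $X_0$ has a density, although the chain need not be Harris recurrent. The condition is exact in the following sense: a noise law with a finite moment satisfies it if and only if every quasisymmetric image of the noise gives an absolutely continuous limit, for every independent multiplier as above. We also find the critical modulus of continuity, which is $\exp\{-K(\log\log (1/r))^2\}$. A density exists if the distribution of $\rho_1$ or of $\epsilon_1$ has this modulus for every $K$. For each fixed $K$, some bounded noise with this modulus and some constant multiplier give a singular limit.
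\end{abstract}

\section{Introduction}
The random coefficient autoregressive sequence of order one, RCAR(1), is defined by
\begin{equation}\label{model}
X_n=\rho_nX_{n-1}+\epsilon_n,\quad n=1,2,\ldots,
\end{equation}
where the pairs $(\rho_n,\epsilon_n)$ are i.i.d.\ with law $\mu$ and are independent of $X_0$. When $\E\log|\rho_1|<0$ and $\E\log^+|\epsilon_1|<\infty$, the sequence converges in distribution to the perpetuity
\begin{equation}\label{limit}
X_\infty=\epsilon_1+\rho_1\epsilon_2+\rho_1\rho_2\epsilon_3+\cdots
\end{equation}
(see Brandt \cite{B}). If also $\Pb(\rho_1=0)=0$, the law of $X_\infty$ is of pure type: it is degenerate, absolutely continuous, or singular and continuous (Alsmeyer, Iksanov and R\"osler \cite[Theorem 1.3]{AIR}). Athreya, Saha and Srivastava \cite{ASS} gave a martingale proof that a non-degenerate limit has no atoms. They obtained Harris recurrence from a minorization condition, and a density for $X_\infty$ is among their sufficient conditions for consistent estimation. This raises the question studied here: how continuous must the coefficients be to force $X_\infty$ to have a density?

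Earlier work mostly concerns the two extremes. Absolutely continuous perturbations are treated, for example, by Peres, Simon and Solomyak \cite{PSS}. For discrete coefficients the answer depends on arithmetic. Erd\H{o}s \cite{E} found singular limits by using Pisot numbers (see also Watanabe \cite{W}), while Varj\'u \cite{V} and Kittle and Kogler \cite{KK1} proved absolute continuity for finitely supported $\mu$ under Diophantine and entropy conditions. Between the extremes, Hochman \cite{H} showed that the attractor of a compact family of contracting similarities of positive dimension is a point or has dimension one. The recent dimension formula for self-similar measures \cite{O,KK2} also concerns dimension, and does not decide whether there is a density.

We work under the following condition, which allows any dependence between $\rho_1$ and $\epsilon_1$.
\begin{itemize}
\item[(A)] $\E\log|\rho_1|<0$; \ $\E(|\rho_1|^s+|\rho_1|^{-s}+|\epsilon_1|^s)<\infty$ for some $s>0$; \ and $\Pb(\rho_1x+\epsilon_1=x)<1$ for every $x\in\R$.
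\end{itemize}

In Section 2 we define the splitting numbers $V_m(\mu)$ and prove that (A) and $V_m(\mu)/\log m\to\infty$ give a density. No arithmetic assumption is made, and $\mu$ may live on a set of dimension zero. In Section 3 we prove a converse. Every noise law with a finite moment that violates this growth condition has a quasisymmetric image for which, with a suitable constant multiplier, the limit is singular. In Section 4 we deduce that the critical modulus of continuity under (A) is $\exp\{-K(\log\log(1/r))^2\}$. Having it for all $K$ is sufficient, and having it for one $K$ is not. We also give examples that are not Harris recurrent, and show that logarithmic moments cannot replace the moments in (A). The proofs of two auxiliary lemmas are in the appendix.

Several ideas come from earlier work. Extracting a random sign from a general law is the Bernoulli decomposition (see \cite{AGKW}). Linearizing the affine action is used in \cite{H}. Adding many conditionally independent fluctuations at one scale is the principle of the variance summation method of \cite{KK1}; see also \cite{KK2}. Our singularity argument combines the frequencies used in \cite{E} with the second moment method familiar from Riesz products (on which see \cite[Chapter V]{Z}).

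\section{Absolute continuity of the limit distribution}
We identify $g=(a,b)\in\R^2$ with the map $g(x)=ax+b$, and write $g_n=(\rho_n,\epsilon_n)$ and $A_n=\rho_1\cdots\rho_n$. The closed ball with centre $z$ and radius $r$ is $B(z,r)$. The letters $c$ and $C$ denote positive constants that may change from line to line. Under (A) we decrease $s$ so that $s\le1$ and $\E|\rho_1|^s<1$.

\medskip\noindent\textbf{Definition 1.} Let $\lambda$ be a probability measure on $\R$ or $\R^2$. For $z$ in its support and $l\in\Z$, put
\[
\delta_l(\lambda,z)=1-\frac{\lambda(B(z,2^{-l}))}{\lambda(B(z,2^{1-l}))},\qquad
v_l(\lambda)=\int\delta_l(\lambda,z)\,\lambda(dz),\qquad
V_m(\lambda)=\sum_{l=1}^m v_l(\lambda).
\]
We say that $\lambda$ satisfies the \textbf{splitting condition} if
\begin{equation}\label{split}
V_m(\lambda)/\log m\to\infty\quad\mbox{as } m\to\infty.
\end{equation}

Thus $v_l$ is the probability that a typical point, resampled from $\lambda$ within distance $2^{1-l}$, moves by more than $2^{-l}$. For the uniform law or the Cantor law, $V_m$ grows linearly. Condition \eqref{split} asks for only slightly more than logarithmic growth.

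\begin{theorem}\label{main}
Let (A) hold and let $\mu$ satisfy \eqref{split}. Then $X_\infty$ has a density. If $X_0$ has a density, then $X_n$ converges to $X_\infty$ in total variation. If the density of $X_0$ is Lipschitz with compact support, the total variation distance is $O(n^{-p})$ for every $p$.
\end{theorem}

The proof rests on four lemmas. A \emph{pairing} of $\lambda$ is a symmetric measure on pairs $(z,z')$ whose marginal is at most $\lambda$. The first lemma, proved in the appendix, says that $v_l$ measures how much mass can be paired at distance about $2^{-l}$.

\begin{lemma}\label{pair}
Let $\lambda$ be a probability measure on $\R$ or $\R^2$, and let $l\in\Z$.
\begin{itemize}
\item[(a)] There is a pairing of mass at least $c_0v_l(\lambda)$ carried by $\{2^{-l-1}\le|z-z'|\le2^{2-l}\}$, where $c_0>0$ is an absolute constant.
\item[(b)] For an integer $k\ge0$, a pairing carried by $\{2^{-l-k}\le|z-z'|\le2^{-l+k}\}$ has mass at most $4\sum_{|j-l|\le k+2}v_j(\lambda)$.
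\end{itemize}
\end{lemma}

The hypotheses of Theorem \ref{main} are in force for the rest of this section.

\begin{lemma}\label{sign}
There are $w_1,w_2,\ldots\in[0,1]$ with $(w_1+\cdots+w_m)/\log m\to\infty$ and the following property. For each $l$, $\mu$ is the law of $h+\xi u$, where $h=(a,b)$ and $u$ are random vectors in $\R^2$, $\xi$ is a fair sign independent of $(h,u)$, $\Pb(u\ne0)=w_l$, and
\begin{equation}\label{usize}
2^{-l-3}\le |u|/|a|\le\min\{2^{1-l},1/8\}\quad\mbox{on }\{u\neq0\}.
\end{equation}
Moreover, $\E(|a|^s+|a|^{-s}+|b|^s)$ is bounded uniformly in $l$.
\end{lemma}

\begin{proof}
For $i\ge8$, take the pairing of Lemma \ref{pair}(a) at scale $2^{-i}$. Remove the pairs $(g,g')$ in which either first coordinate has modulus outside $[2^{-i/2},2^{i/2}]$. By (A), the remaining pairing $\kappa_i$ has mass at least $c_0v_i(\mu)-C2^{-si/2}$.

For a remaining pair put $h=(a,b)=(g+g')/2$ and $u=(g-g')/2$. Then $2^{-i-2}\le|u|\le2^{1-i}\le2^{-i/2}/8$. So the two first coordinates have the same sign, and $2^{-i/2}\le|a|\le2^{i/2}$. Let $\kappa_{i,j}$ be the restriction of $\kappa_i$ to $\{2^j\le|a|<2^{j+1}\}$. On this set \eqref{usize} holds with $l=i+j$, and $1\le l\le 3i/2$.

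The marginal of $\kappa_{i,j}$ is carried by points whose first coordinate has modulus in $[2^{j-1},2^{j+2})$. Hence $\kappa'_l=\frac13\sum_{i+j=l}\kappa_{i,j}$ is a pairing. Its mass $w_l$ satisfies
\[
w_1+\cdots+w_m\ge \tfrac13c_0V_{\lfloor m/2\rfloor}(\mu)-C.
\]
With probability $w_l$, draw a pair from $\kappa'_l/w_l$ and form $(h,u)$ as above. Otherwise put $u=0$ and draw $h$ from the normalized difference between $\mu$ and the marginal of $\kappa_l'$. Then $(\rho,\epsilon)=h+\xi u$ has law $\mu$. The moment bound follows from $7/8\le|\rho|/|a|\le9/8$ and $|b|\le|\epsilon|+|a|/8$.
\end{proof}

\begin{lemma}\label{nondeg}
For every $M$ there is $\alpha\in(0,1)$ such that, for all $|x|\le M$ and all $u\in\R^2\setminus\{0\}$,
\[
\Pb\left(\alpha<\frac{|u(g_2(g_1(x)))|}{|u|\,|\rho_1\rho_2|}<\frac1\alpha\right)>\alpha .
\]
\end{lemma}

\begin{proof}
Suppose that $g_2(g_1(x))$ is almost surely a constant $z$. As $g_2$ is injective and independent of $g_1$, the variable $g_1(x)$ is a constant $y$, and $y\ne x$ by (A). The equations $g(x)=y$ and $g(y)=z$ then determine $g$. So $\mu$ is a point mass, contrary to \eqref{split}.

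Thus $g_2(g_1(x))$ is not constant. Since $u(\cdot)$ has at most one zero, each $(x,u)$ satisfies the inequality for some $\alpha$. For fixed $\alpha$, the set of such $(x,u)$ is open by Fatou's lemma, and it grows as $\alpha$ decreases. Compactness of $\{|x|\le M,\ |u|=1\}$ completes the proof.
\end{proof}

Let $Tf(y)=\E[|\rho_1|^{-1}f((y-\epsilon_1)/\rho_1)]$. This is a contraction of $L^1(\R)$ which takes the density of $X_{n-1}$ to that of $X_n$. Fix an even Schwartz function $\varphi$ whose Fourier transform is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Put $\psi(y)=2\varphi(2y)-\varphi(y)$, so that $\hat\psi$ is supported in $\{1\le|\omega|\le4\}$. For any $f$, write $f_{r,x}(y)=r^{-1}f((y-x)/r)$ and $f_r=f_{r,0}$. If $X_0=x$, then
\begin{equation}\label{Tn}
T^n\psi_{r,x}=\E\,\psi_{r|A_n|,X_n}.
\end{equation}
The next lemma is the main estimate. We shall find, hidden in $X_n$, many more than $\log n$ independent signs whose coefficients are comparable to the width $r|A_n|$. Averaging over these signs cancels the oscillating function in \eqref{Tn}.

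\begin{lemma}\label{key}
Let $p\ge1$. For all large $n$,
\[
\|T^n\psi_{r,x}\|_1\le n^{-p}\quad\mbox{whenever } |x|\le n^p \mbox{ and } n^{-p}\le r\le n^p.
\]
\end{lemma}

\begin{proof}
Fix $\gamma\in(\E|\rho_1|^s,1)$ and $M\ge1$ with $\E|\epsilon_1|^s\le(\gamma-\E|\rho_1|^s)M^s$. Take $\alpha$ from Lemma \ref{nondeg}. Let $m=\lfloor\sqrt n\rfloor$ and $k=\lceil C_1\log n\rceil$. The constant $C_1$ and an integer $D\ge1$ are chosen below. No constant will depend on $n$, $r$ or $x$. Put $w'_l=w_l$ for $k\le l\le m$ and $w'_l=0$ for all other integers $l$, and let $W=\sum_lw'_l$. Since $w_l\le1$, for any choice of $C_1$ we have
\begin{equation}\label{W}
W/\log n\to\infty.
\end{equation}

\emph{Step 1. A reference chain.} We construct random vectors $\bar g_t=(\bar\rho_t,\bar\epsilon_t)$ and $u_t$, $t\ge1$, and put
\[
\bar X_0=x,\qquad \bar X_t=\bar g_t(\bar X_{t-1}),\qquad \bar A_t=\bar\rho_1\cdots\bar\rho_t.
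\]
In an \emph{ordinary} step, $\bar g_t$ is drawn afresh from $\mu$ and $u_t=0$. Make ordinary steps until $\tau_0=\min\{t\ge0:|\bar X_t|\le M\}$. Cycle $i\ge0$ starts at time $\tau_i$, and its level is
\[
L_i=-\log_2(\alpha r|\bar A_{\tau_i}|/8).
\]
Let $l_i$ be the smallest maximizer of $w'_l$ among the integers $l\in[L_i,L_i+D)$.

The first two steps of the cycle are ordinary. So is the third, at time $t=\tau_i+3$, if $w'_{l_i}=0$. Otherwise draw a fresh $(h,u)$ as in Lemma \ref{sign} with $l=l_i$. If
\begin{equation}\label{test}
u\ne0\quad\mbox{and}\quad \alpha<\frac{|u(\bar X_{t-1})|}{|u|\,|\bar\rho_{t-1}\bar\rho_{t-2}|}<\frac1\alpha,
\end{equation}
call $t$ a \emph{free} time and set $(\bar g_t,u_t)=(h,u)$. If \eqref{test} fails, set $\bar g_t=h\pm u$ with a fresh fair sign, and $u_t=0$. Then make ordinary steps until $\tau_{i+1}$, the first $t\ge\tau_i+3$ with
\[
U_t\equiv|\bar X_t|^s+|2M\bar A_t/\bar A_{\tau_i}|^s\le M^s.
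\]
In particular, $|\bar X_{\tau_{i+1}}|\le M$ and $J_i\equiv L_{i+1}-L_i\ge1$.

Let $\G_t$ be generated by the draws up to time $t$. Let $\xi_1,\xi_2,\ldots$ be i.i.d.\ fair signs independent of $\G_\infty$, and define $g_t=\bar g_t+\xi_tu_t$. Whether or not \eqref{test} holds, a step that is not ordinary gives $g_t=h\pm u$ with a fair sign. So $g_t$ has law $\mu$ given $\G_{t-1}$ and $\xi_1,\ldots,\xi_{t-1}$. The $g_t$ are therefore i.i.d., and we use them in \eqref{Tn}.

\emph{Step 2. The cycles are short.} In an ordinary step with $U_t>M^s$, we have $\E(U_{t+1}\mid\G_t)\le\gamma U_t$. Also $\E(U_{\tau_i+3}\mid\G_{\tau_i})\le C$ by Lemma \ref{sign}. Hence
\[
\Pb(\tau_{i+1}-\tau_i>t\mid\G_{\tau_i})\le C\gamma^t.
\]
Every step satisfies $\E(2^{s|\log_2|\bar\rho_t||}\mid\G_{t-1})\le C$. So, for every integer $t\ge0$,
\[
\Pb(J_i>z\mid\G_{\tau_i})\le C\gamma^t+C^t2^{-sz}.
\]
Take $t$ to be the integer part of a small multiple of $z$. We obtain $\theta>0$ and $C_2$, independent of $C_1$ and $D$, such that
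\begin{equation}\label{cycle}
\E\big(e^{2\theta J_i}+e^{\theta(\tau_{i+1}-\tau_i)}\mid\G_{\tau_i}\big)\le C_2.
\end{equation}

In the same way, $\Pb(\tau_0>t)\le\gamma^t|x|^s$ and $\Pb(|\log_2|\bar A_{\tau_0}||>z)\le\gamma^t|x|^s+C^t2^{-sz}$. We can thus fix $C_1$ so large that $2^{-k}\le n^{-p-2}$ and
\[
\Pb(\tau_0\le k,\ |L_0|\le k)\ge1-Cn^{-p-1}.
\]
On this event, the cycles $i>m+k$ have $L_i>m$ and contain no free time. By \eqref{cycle},
\[
\Pb(\tau_{m+k+1}-\tau_0>n/2)\le C_2^{m+k+1}e^{-\theta n/2}.
\]
So, with probability at least $1-Cn^{-p-1}$, we have $L_0\le k$ and all free times are at most $n$.

\emph{Step 3. There are many free times.} The weight of the scales skipped in cycle $i$ is
\[
H_i=\sum_{L_i+D\le l<L_{i+1}}w'_l\le J_i.
\]
From $e^{\theta H_i}\le1+\theta H_ie^{\theta J_i}$ and \eqref{cycle}, we get
\[
\E(e^{\theta H_i}\mid\G_{\tau_i})\le e^{\theta R_i},\qquad\mbox{where } R_i=C_2\sum_{l\ge L_i+D}w'_le^{-\theta(l-L_i)}.
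\]
The levels are at least one apart, so $\sum_iR_i\le C_2e^{-\theta D}W/(1-e^{-\theta})$. Fix $D$ so that this is at most $W/4$. The partial products of $e^{\theta(H_i-R_i)}$ form a supermartingale. Hence
\[
\Pb\Big(\sum_iH_i>W/2\Big)\le e^{-\theta W/4}.
\]
If $L_0\le k$, each $l\in[k,m]$ is skipped or lies in some $[L_i,L_i+D)$. If also $\sum_iH_i\le W/2$, it follows that $\sum_iw'_{l_i}\ge W/(2D)$.

By Lemma \ref{nondeg}, cycle $i$ contains a free time with probability at least $\alpha w'_{l_i}$, given $\G_{\tau_i}$. Let $N$ be the number of free times. Since $1-e^{-1}>1/2$, a second supermartingale gives $\E\exp(-N+\frac\alpha2\sum_iw'_{l_i})\le1$. Thus, with $c_1=\alpha/(8D)$,
\[
\Pb\Big(N<c_1W,\ \sum_iw'_{l_i}\ge W/(2D)\Big)\le e^{-c_1W}.
\]
Let $\Omega_0\in\G_\infty$ be the event that $N\ge c_1W$ and all free times are at most $n$. By \eqref{W} and Step 2, $\Pb(\Omega_0^c)\le Cn^{-p-1}$.

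\emph{Step 4. Cancellation.} We work on $\Omega_0$. The identity
\[
X_t-\bar X_t=\rho_t(X_{t-1}-\bar X_{t-1})+\xi_tu_t(\bar X_{t-1})
\]
gives
\[
X_n-\bar X_n=\sum_{t\ \mathrm{free}}\xi_tu_t(\bar X_{t-1})A_n/A_t .
\]
An integer $l$ equals $l_i$ for at most $D$ cycles, so \eqref{usize} gives $\sum_t|u_t|/|\bar\rho_t|\le4D2^{-k}$. Therefore $A_n/A_t=(\bar A_n/\bar A_t)(1+O(2^{-k}))$ for $0\le t\le n$, whatever the signs.

Put $\sigma=r|\bar A_n|$ and $y_t=u_t(\bar X_{t-1})\bar A_n/(\sigma\bar A_t)$. These are $\G_\infty$-measurable. At a free time $t=\tau_i+3$,
\[
|y_t|=\frac{|u_t(\bar X_{t-1})|}{|u_t|\,|\bar\rho_{t-1}\bar\rho_{t-2}|}\cdot\frac{|u_t|}{|\bar\rho_t|}\cdot\frac{\alpha2^{L_i}}8\in\big[\alpha^22^{-D-6},\,1/4\big],
\]
by \eqref{usize} and \eqref{test}. Let $Y=\bar X_n+\sigma\sum_{t\ \mathrm{free}}\xi_ty_t$. Then $|X_n-Y|\le Cn2^{-k}\sigma$ and $r|A_n|=\sigma(1+O(2^{-k}))$. Consequently
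\[
\|\psi_{r|A_n|,X_n}-\psi_{\sigma,Y}\|_1\le Cn2^{-k}\le Cn^{-p-1}.
\]
After a translation and a dilation that preserve the $L^1$ norm, $\E(\psi_{\sigma,Y}\mid\G_\infty)$ has Fourier transform
\[
\Phi(\omega)=\hat\psi(\omega)\prod_{t\ \mathrm{free}}\cos(\omega y_t).
\]
On the support of $\hat\psi$, each cosine lies in $[0,e^{-c}]$. The Cauchy--Schwarz inequality and Plancherel's theorem now give
\[
\|\E(\psi_{\sigma,Y}\mid\G_\infty)\|_1\le C(\|\Phi\|_2+\|\Phi'\|_2)\le C(1+N)e^{-cN}\le Ce^{-c'W}.
\]
By \eqref{Tn}, $\|T^n\psi_{r,x}\|_1\le C(n^{-p-1}+e^{-c'W})$. The lemma follows from \eqref{W}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\mathcal C$ be the space of $f\in L^1$ with $\int|x|^s|f(x)|\,dx<\infty$ and $\|f(\cdot+y)-f\|_1\le C_f|y|^s$ for all $y$. It contains the Lipschitz functions with compact support, and $T\mathcal C\subset\mathcal C$ by the moment conditions in (A).

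Let $f\in\mathcal C$ have integral zero, let $p\ge1$, and put $J=\lfloor p\log_2n\rfloor$. Then
\[
f=(f-\varphi_{2^{-J}}*f)+\varphi_{2^J}*f+\sum_{j=1-J}^{J}\psi_{2^j}*f .
\]
The first term has $L^1$ norm $O(2^{-Js})$. So does the second, since it equals $\int f(x)(\varphi_{2^J,x}-\varphi_{2^J})\,dx$. For the other terms, Lemma \ref{key} gives
\[
\|T^n(\psi_{2^j}*f)\|_1\le n^{-p}\|f\|_1+\|\psi\|_1\int_{|x|>n^p}|f(x)|\,dx\le Cn^{-ps}.
\]
Hence $\|T^nf\|_1=O(n^{-ps}\log n)$ for every $p\ge1$.

Apply this to $f=Tf_0-f_0$, where $f_0\in\mathcal C$ is a probability density. It shows that $T^nf_0$ converges in $L^1$, faster than every power of $1/n$. The limit is a density of $X_\infty$, because $X_n$ converges to $X_\infty$ in distribution. Any initial density can be approximated in $L^1$ by densities in $\mathcal C$, and $T$ is a contraction. This proves the remaining assertion.
\end{proof}

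\section{Necessity of the splitting condition}
A particular law may violate \eqref{split} and still give a density. For example, $X_\infty$ is uniform when $\rho_1=1/2$ and $\epsilon_1$ is a fair sign. We show that for a noise law violating \eqref{split}, absolute continuity can always be destroyed by distorting the noise and choosing the multiplier.

\medskip\noindent\textbf{Definition 2.} An increasing homeomorphism $F$ of $\R$ is \textbf{quasisymmetric} (Beurling and Ahlfors \cite{BA}) if, for some $H\ge1$,
\[
\frac1H\le\frac{F(x+t)-F(x)}{F(x)-F(x-t)}\le H\quad\mbox{for all } x\in\R,\ t>0.
\]
Examples are the increasing bi-Lipschitz maps and the power transformations $\mathrm{sign}(x)|x|^p$, $p>0$.

\begin{theorem}\label{iff}
Let $\epsilon_1$ have law $\lambda$, with $\E|\epsilon_1|^s<\infty$ for some $s>0$. The following are equivalent.
\begin{itemize}
\item[(a)] $V_m(\lambda)/\log m\to\infty$.
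\item[(b)] The sequence $X_n=\rho_nX_{n-1}+F(\epsilon_n)$ has an absolutely continuous limit law for every quasisymmetric $F$ and every $\rho_1$, independent of $\epsilon_1$, such that $\E\log|\rho_1|<0$ and $\E(|\rho_1|^{s'}+|\rho_1|^{-s'})<\infty$ for some $s'>0$.
\item[(c)] The sequence $X_n=q^{-1}X_{n-1}+F(\epsilon_n)$ has an absolutely continuous limit law for every quasisymmetric $F$ and every integer $q\ge2$.
\end{itemize}
\end{theorem}

We need three lemmas, the first of which is proved in the appendix. Throughout this section $\E|\epsilon_1|^s<\infty$ with $0<s\le1$, and $\langle x\rangle$ is the distance from $x$ to the nearest integer.

\begin{lemma}\label{inv}
If $\lambda$ satisfies \eqref{split} and $F$ is quasisymmetric, then the law of $F(\epsilon_1)$ satisfies \eqref{split} and has a finite moment of some positive order.
\end{lemma}

\begin{lemma}\label{sing}
Let $\rho_1=1/q$ for an integer $q\ge2$, and put $b_j=\E\langle q^j\epsilon_1\rangle$. If
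\begin{equation}\label{small}
\sup_{j\in\Z}b_j\le\frac1{50}\qquad\mbox{and}\qquad\liminf_{m\to\infty}\frac{b_1+\cdots+b_m}{\log m}\le\frac1{50},
\end{equation}
then the law of $X_\infty$ is singular.
\end{lemma}

\begin{proof}
Write $\chi(x)=e^{2\pi ix}$ and $\phi(t)=\E\chi(t\epsilon_1)$. Put
\[
\beta_j=\E|1-\chi(q^j\epsilon_1)|\le2\pi b_j,\qquad S_m=\sum_{-\infty<j\le m}\beta_j.
\]
The sum converges, since $b_j\le q^{js}\E|\epsilon_1|^s$. By \eqref{small}, $\beta_j\le1/4$ and $\liminf_m(S_m-\frac15\log m)=-\infty$. The last sequence therefore reaches a new minimum at infinitely many times $M$. For these $M$,
\begin{equation}\label{record}
S_M-S_h\le\tfrac15\log(M/h),\quad 1\le h\le M.
\end{equation}

Let $a_m=\E\chi(q^mX_\infty)=\prod_{j\le m}\phi(q^j)$. Since $|\phi(q^j)|\ge1-\beta_j\ge e^{-2\beta_j}$, we have $|a_m|^{-2}\le e^{4S_M}\le CM^{4/5}$ for $m\le M$. Define
\[
G_M(x)=\frac1M\sum_{m=1}^M\frac{\chi(q^mx)}{a_m}.
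\]
This function has period one, $\E G_M(X_\infty)=1$, and $\int_0^1|G_M|^2\le CM^{-1/5}$ by orthogonality.

The covariance of $\chi(q^j\epsilon_1)$ and $\chi(q^{j-h}\epsilon_1)$ has modulus at most $2\min(\beta_j,\beta_{j-h})$. The product of their means has modulus at least $1/2$. So, for $1\le h<m\le M$,
\[
\left|\frac{\E\chi((q^m-q^{m-h})X_\infty)}{a_m\overline{a_{m-h}}}\right|
=\prod_{j\le m}\left|\frac{\phi(q^j-q^{j-h})}{\phi(q^j)\overline{\phi(q^{j-h})}}\right|
\le\exp\{4S_0+4(S_M-S_h)\}.
\]
Here we used $\beta_{j-h}$ for $j\le h$ and $\beta_j$ for $j>h$. By \eqref{record},
\[
\E|G_M(X_\infty)|^2\le CM^{-1/5}+\frac CM\sum_{h=1}^M(M/h)^{4/5}\le C.
\]
If $X_\infty$ had a density, $G_M(X_\infty)$ would tend to zero in probability along these $M$. Being bounded in $L^2$, it would tend to zero in mean, which is impossible. The law of $X_\infty$ is of pure type, so it is singular.
\end{proof}

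\begin{lemma}\label{build}
If $\lambda$ violates \eqref{split}, then for every large integer $q$ there is a quasisymmetric $F$, with $|F(x)-x|\le1$, such that the numbers $b_j=\E\langle q^jF(\epsilon_1)\rangle$ satisfy \eqref{small}.
\end{lemma}

\begin{proof}
We subdivide the line repeatedly, so that most of the mass stays very near the division points. The map $F$ sends these points to the $q$-adic rationals.

\emph{Step 1. Marked points.} Take an infinite i.i.d.\ sample from $\lambda$. For $x$ in the support of $\lambda$, let $z_l(x)$ be the first sample point in $B(x,2^{-l})$. Then $\Pb(z_l(x)\ne z_{l-1}(x))=\delta_l(\lambda,x)$. If
\[
N_m(x)=\#\{1\le l\le m:z_l(x)\ne z_{l-1}(x)\},
\]
then $\E\int N_m\,d\lambda=V_m(\lambda)$. By Fatou's lemma, we can fix a realization of the sample, dense in the support, for which
\begin{equation}\label{Kdef}
K\equiv\liminf_{m\to\infty}\frac1{\log m}\int N_m\,d\lambda<\infty.
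\end{equation}
This is done before $q$ is chosen. A point $z$ of a closed interval $I$ is \emph{marked in $I$} if it is the first sample point in $B(z,|I|)$. An interval has at most one marked point. That point is also marked in every subinterval containing it.

\emph{Step 2. Subdivision.} Let $q\ge10$. Generation $0$ consists of the intervals $[i,i+1]$, $i\in\Z$. Each interval will have $q$ children. An endpoint of an interval is \emph{new} if it is not an endpoint of its parent; in generation $0$ both endpoints are new.

To subdivide $I$, identify it affinely with $[0,1]$, oriented so that its marked point $z$, if there is one, satisfies $z\le1/2$. Put $y_0=0.1$ and $y_1=0.5$, with two exceptions.
\begin{itemize}
\item[(i)] If $z>0.1$, put $y_1=0.1+10^n(z-0.1)$, with the integer $n\ge0$ chosen so that $0.14<y_1\le0.5$.
\item[(ii)] If $0<z\le0.1$ and the endpoint $0$ is new, put $y_0=10^nz$, with the integer $n\ge0$ chosen so that $0.01<y_0\le0.1$.
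\end{itemize}
Cut $(0.6,0.7)$ into $q$ equal open intervals. Let $(y_2,y_3)$ be one with the least $\lambda$-mass, and call it the \emph{gap} of $I$. The children of $I$ are
\[
[0,y_0],\quad[y_0,y_1],\quad[y_1,y_2],\quad q-5\mbox{ equal parts of }[y_2,y_3],\quad[y_3,0.9],\quad[0.9,1].
\]
Their relative lengths lie between $1/(10q^2)$ and $0.6$. So there is an increasing homeomorphism $F$ which fixes the integers and maps the intervals of generation $j$ onto the intervals $[iq^{-j},(i+1)q^{-j}]$. Clearly $|F(x)-x|\le1$.

\emph{Step 3. $F$ is quasisymmetric.} Consider the two intervals of a generation that meet at a given division point. When the point first appears, the ratio of their lengths is at most $10q^2$. It changes by a factor of at most $10$ in the next generation, and is constant afterwards. Thus adjacent intervals of one generation have comparable lengths.

Given $x$ and $t>0$, let $j$ be the first generation with an interval inside $[x-t,x+t]$. If $j\ge1$, then $[x-t,x+t]$ is covered by two adjacent intervals of generation $j-1$, each of length at most $C(q)t$. Hence both $[x-t,x]$ and $[x,x+t]$ contain an interval of generation $j+k$, with $k$ depending only on $q$. Both images then have length in $[q^{-j-k},2q^{1-j}]$. If $j=0$, then $t\ge1/2$, and both images have length between $\max(q^{-3},t-2)$ and $t+2$. This verifies Definition 2.

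\emph{Step 4. Distance to the division points.} If $x$ lies in the interval $I$ of generation $j$, put $e_j(x)=\mathrm{dist}(x,\partial I)/|I|$. We claim that if $z$ is marked in an interval of generation $j_0$, then
\begin{equation}\label{marked}
\sum_{j\ge j_0}e_j(z)\le1.
\end{equation}
Suppose that $z$ is not an endpoint and that neither (i) nor (ii) applies. Then $e_j(z)\le0.1$. In the next generation, either this number is multiplied by ten or the nearest endpoint is new. So the terms before the first use of (i) or (ii) add up to at most $1/9$. The term at that generation is at most $1/2$. Either rule puts $z$ at relative distance $10^{-n}$ from an endpoint of a child. This distance is then multiplied by ten in each generation until $z$ is an endpoint. The remaining terms thus add up to at most $1/9$, and \eqref{marked} follows.

Now fix $x$ in the support of $\lambda$, and nested intervals $I_j\ni x$ of generation $j$. Define the integer $l_j$ by $2|I_j|\le2^{-l_j}<4|I_j|$, and let $z=z_{l_j}(x)$. If $z\notin I_j$, then $e_j(x)\le|x-z|/|I_j|$. If $z\in I_j$, then $z$ is marked in $I_j$, because $B(z,|I_j|)\subset B(x,2^{-l_j})$. In that case
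\[
e_j(x)\le|x-z|/|I_j|+e_j(z).
\]
Sum over all $j$ that give the same point $z$. The terms $|x-z|/|I_j|$ are at most $4$ and $|I_{j+1}|\le0.6|I_j|$, so they contribute at most $10$. The other terms contribute at most $1$, by \eqref{marked}. For $j\le m$ we have $-1\le l_j\le Qm$, where $Q=\lceil\log_2(10q^2)\rceil$. So at most $2+N_{Qm}(x)$ different points $z$ occur, and
\begin{equation}\label{esum}
\sum_{j=0}^me_j(x)\le11\,(2+N_{Qm}(x)).
\end{equation}

\emph{Step 5. Verification of \eqref{small}.} Let $x$ lie in the interval $I$ of generation $j\ge0$. If $x$ is outside the gap, it lies in one of the first three or last three children, so $\langle q^jF(x)\rangle\le3/q$. For $n\ge1$, the $n$th descendant of $I$ at either endpoint has relative length at least $10^{-n-1}$. So $e_j(x)\le10^{-n-1}$ implies
\[
\langle q^jF(x)\rangle\le q^{-n}\le10^{1-n}/q.
\]
Together these bounds give $\langle q^jF(x)\rangle\le1000\,e_j(x)/q$ outside the gap. The gap has mass at most $(4/q)\int_Ie_j\,d\lambda$, since $e_j\ge0.3$ on $(0.6,0.7)$. Hence
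\[
b_j\le\frac{1002}q\int e_j\,d\lambda,\quad j\ge0.
\]
By \eqref{Kdef} and \eqref{esum}, $\sup_{j\ge0}b_j\le C/q$ and $\liminf_m(b_1+\cdots+b_m)/\log m\le CK/q$, with $C$ absolute. For $j<0$ we have $b_j\le\E\min\{1,(|\epsilon_1|+1)/q\}$. All three bounds tend to zero as $q\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iff}]
Assume (a), and let $F$ and $\rho_1$ be as in (b). By Lemma \ref{inv}, the law $\lambda'$ of $F(\epsilon_1)$ satisfies \eqref{split} and has a finite moment. Let $\mu'$ be the law of $(\rho_1,F(\epsilon_1))$. A pairing of $\lambda'$ gives a pairing of $\mu'$ with the same mass and distances, by attaching one independent value of $\rho_1$ to both points. Lemma \ref{pair} then gives $V_m(\lambda')\le C(V_m(\mu')+1)$, so $\mu'$ satisfies \eqref{split}. A fixed point $x$ would give $F(\epsilon_1)=x(1-\rho_1)$. By independence $F(\epsilon_1)$ would be constant, which \eqref{split} excludes. So Theorem \ref{main} applies, and (b) holds.

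Clearly (b) implies (c). If (a) fails, then (c) fails by Lemmas \ref{build} and \ref{sing}.
\end{proof}

\section{Critical modulus of continuity of $\rho_1$ and $\epsilon_1$}
We now express the splitting condition through the mass of small balls. Each splitting among the first $m$ scales can reduce that mass by a factor of order $m$, because its scale may be random. So $\log m$ splittings can give a mass as small as $\exp\{-c(\log m)^2\}$ at radius $r=2^{-m}$. This explains the square in the next theorem.

\begin{theorem}\label{modulus}
\begin{itemize}
\item[(a)] Let (A) hold. Let $Z$ be one of $\rho_1$, $\epsilon_1$ and $(\rho_1,\epsilon_1)$, and let $\lambda$ be its law. Suppose that, with positive probability,
\begin{equation}\label{loglog}
\lim_{r\to0}\frac{-\log\lambda(B(Z,r))}{(\log\log(1/r))^2}=\infty.
\end{equation}
Then $\mu$ satisfies \eqref{split}, and all the conclusions of Theorem \ref{main} hold.
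\item[(b)] For every $K>0$ there are a constant $\rho_1\in(0,1)$ and a noise $\epsilon_1$ with values in $[0,1]$ such that
\begin{equation}\label{Kmod}
\sup_x\Pb(|\epsilon_1-x|\le r)\le\exp\{-K(\log\log(1/r))^2\}\quad\mbox{for all small } r,
\end{equation}
while $X_\infty$ has a singular continuous law.
\end{itemize}
\end{theorem}

\begin{proof}
(a) A disc has no more mass than its projections, so we may take $\lambda=\mu$. Index the half-open dyadic squares of level $l$, which have side $2^{-l}$, by $\Z^2$. The distance between two of them is the maximum norm of the difference of their indices. Call a square \emph{light} if some square of the same level, at distance $2$ or $3$, has at least as much mass.

Write $\mu_Q$ for $\mu$ conditioned on $Q$. The sum
\[
\frac1{40}\sum\min\{\mu(Q),\mu(Q')\}\,\mu_Q\otimes\mu_{Q'}
\]
over ordered pairs of level $l$ at distance $2$ or $3$ is a pairing carried by $\{2^{-l}\le|g-g'|\le2^{3-l}\}$. By Lemma \ref{pair}(b), the light squares of level $l$ have total mass at most $160\sum_{|j-l|\le5}v_j(\mu)$. Let $\Lambda_m(g)$ be the set of levels $l\in\{1,\ldots,m\}$ at which the square containing $g$ is light. Then
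\begin{equation}\label{light}
\int\#\Lambda_m\,d\mu\le C(V_m(\mu)+1).
\end{equation}

Fix a square of level $0$ and a set $\Lambda\subset\{1,\ldots,m\}$. Let $E$ be the set of points of this square with $\Lambda_m(g)=\Lambda$, and let $n_l$ count the squares of level $l$ that meet $E$. Always $n_l\le4n_{l-1}$. We claim that $n_j\le4n_i$ if none of $i+1,\ldots,j$ belongs to $\Lambda$.

Indeed, take two points of $E$ in one square of level $i$. If their squares are at distance at most $1$ at some level, they are at distance at most $3$ at the next. Two squares that are not light cannot be at distance $2$ or $3$. By induction, the distance is at most $1$ at level $j$. A family of squares with mutual distances at most $1$ has at most four members, which proves the claim.

It follows that $n_m\le4^{2\#\Lambda+1}$. So the points of a unit square with $\#\Lambda_m\le k$ are covered by at most $4(16(m+1))^k$ squares of level $m$.

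Let $G$ be a set of positive measure, inside one unit square, on which \eqref{loglog} holds. Fix $K>0$ and put
\[
G_m=\{g\in G:\mu(B(g,2^{1-m}))\le e^{-2K(\log m)^2}\}.
\]
Then $\mu(G_m)\to\mu(G)$. A square of level $m$ that meets $G_m$ has mass at most $e^{-2K(\log m)^2}$. So the part of $G_m$ where $\#\Lambda_m\le K\log m$ has mass at most
\[
4(16(m+1))^{K\log m}e^{-2K(\log m)^2}\to0.
\]
By \eqref{light}, $\liminf_mV_m(\mu)/\log m\ge K\mu(G)/C$. Since $K$ is arbitrary, \eqref{split} holds.

(b) Let $d=\lceil2K\rceil$, $q=100d$ and $\rho_1=1/q$. For each $k\ge0$, cut the integers in $(d2^k,d2^{k+1}]$ into $d$ blocks of length $2^k$. Choose one integer uniformly from each block, independently. Put $\eta_l=1$ if $l$ is chosen and $\eta_l=0$ otherwise, and let $\epsilon_1=\sum_l\eta_lq^{-l}$.

Each possible string $(\eta_l)_{l\le d2^n}$ has probability $2^{-dn(n-1)/2}$. Different strings give values of $\epsilon_1$ at least $q^{-d2^n}/2$ apart. For small $r$, take the largest $n$ with $4r<q^{-d2^n}$. Then $\log\log(1/r)=n\log2+O(1)$, and \eqref{Kmod} follows because $d/(2\log2)>K$.

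For every integer $j$ we have $\langle q^j\epsilon_1\rangle\le\sum_{l>j}\eta_lq^{j-l}$. Hence $b_j\le1/(q-1)$ and
\[
b_1+\cdots+b_m\le\frac1{q-1}\sum_{l\le m}\E\eta_l+O(1)\le\frac{d\log_2m}{q-1}+O(1).
\]
Thus \eqref{small} holds, and $X_\infty$ is singular by Lemma \ref{sing}. It has no atoms, since its independent summand $\epsilon_1$ has none.
\end{proof}

Condition \eqref{loglog} holds with positive probability whenever $\lambda$ is not carried by a set of Hausdorff dimension zero, since the lower local dimension is then positive on a set of positive measure. Here are two examples that reach dimension zero.

\medskip\noindent\textbf{Example 1:} Let $\zeta=\sum_k\eta_k4^{-n_k}$, where $1\le n_1<n_2<\cdots$ are integers and the $\eta_k$ are i.i.d.\ uniform on $\{0,1\}$. Two values that first differ at digit $k$ are between $\frac234^{-n_k}$ and $\frac434^{-n_k}$ apart. So $v_l=0$ unless $l\in\{2n_k,2n_k+1\}$ for some $k$. Changing digit $k$ gives a pairing of mass one. By Lemma \ref{pair}(b), $V_m$ is comparable to $\#\{k:2n_k\le m\}$ for large $m$. Hence \eqref{split} holds exactly when $n_k^{1/k}\to1$. If $n_k=\lceil\exp(k^{2/3})\rceil$, then \eqref{split} holds although \eqref{loglog} fails.

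\medskip\noindent\textbf{Example 2:} Let $\rho_1=1/2+\zeta$ and $\epsilon_1=1$, with $n_k=k^2$ in Example 1. Theorem \ref{main} applies. The support of $\rho_1$ has box dimension zero, and so do its Cartesian powers. Given $X_0=x$, each $X_n$ is a polynomial in $\rho_1,\ldots,\rho_n$. The chain therefore stays forever in a set of Lebesgue measure zero, whose complement has full stationary measure. So it is not Harris recurrent. Nevertheless it converges in total variation from every initial density.

\medskip\noindent\textbf{Remark 1.} In Theorem \ref{main}, the moment of $1/\rho_1$ cannot be replaced by moments of all orders of $\log|\rho_1|$. Let $\rho_n=4^{-J_n}$, where $J_n$ is integer valued and $\Pb(J_n\ge j)=\exp(1-j^{1/3})$ for $j\ge1$. Let $M_1=100$ and $M_{i+1}=\lceil\exp\sqrt{M_i}\rceil$. Take $\epsilon_1=\zeta$, independent of $\rho_1$, with $\{n_k\}$ listing the integers in $\bigcup_i(M_i,2M_i]$. By Example 1 and the proof of Theorem \ref{iff}, $V_m(\mu)\ge c(\log m)^2$ for large $m$.

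Put $L=2M_i$ and $M=M_{i+1}$. Every $\epsilon_n$ is within $4^{-M}$ of $4^{-L}\Z$. With probability tending to one as $i\to\infty$, some $n\le\sqrt M$ has $J_n\ge2L$ and $S\equiv J_1+\cdots+J_{n-1}\le M/2$. Splitting \eqref{limit} after its $n$th term then gives
\[
\langle4^{S+L}X_\infty\rangle\le2\cdot4^{L-M/2}+4^{-L}\le3\cdot4^{-L}.
\]
The points of $[0,1]$ that satisfy this inequality for some integer $0\le S\le M/2$ have Lebesgue measure at most $6M4^{-L}$, which tends to zero. So $X_\infty$ has no density.

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{pair}]
(a) Put $r=2^{-l}$ and partition the space into a grid of cubes of side $r/8$. Write $Q\sim Q'$ if some $z\in Q$ and $z'\in Q'$ have $r<|z-z'|\le2r$. Then all distances between $Q$ and $Q'$ lie in $[r/2,5r/2]$. Each cube has at most $N_0$ partners, with $N_0$ absolute. If $\lambda_Q$ is $\lambda$ conditioned on $Q$, then
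\[
\kappa=\frac1{N_0}\sum_{Q\sim Q'}\min\{\lambda(Q),\lambda(Q')\}\,\lambda_Q\otimes\lambda_{Q'}
\]
is a pairing, the sum being over ordered pairs of cubes of positive mass. For $z\in Q$ we have $Q\subset B(z,2r)$, so
\[
\delta_l(\lambda,z)\le\sum_{Q'\sim Q}\min\{1,\lambda(Q')/\lambda(Q)\}.
\]
Integration shows that $\kappa$ has mass at least $v_l(\lambda)/N_0$.

(b) For numbers $x_j\in[0,1]$ we have $1-\prod x_j\le\sum(1-x_j)$. Hence, for integers $i<i'$,
\begin{equation}\label{tele}
1-\frac{\lambda(B(z,2^{-i'}))}{\lambda(B(z,2^{-i}))}\le\sum_{j=i+1}^{i'}\delta_j(\lambda,z).
\end{equation}
Put $r=2^{-l-k-2}$ and $R=2^{-l+k+1}$. For a pair in the stated range, $B(z,r)$ and $B(z',r)$ are disjoint subsets of $B(z,R)\cap B(z',R)$. So at least one of $z,z'$ belongs to
\[
E=\{y:\lambda(B(y,r))\le\tfrac12\lambda(B(y,R))\}.
\]
The pairing has mass at most $2\lambda(E)$, and \eqref{tele} gives $\lambda(E)\le2\sum_{j=l-k}^{l+k+2}v_j(\lambda)$.
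\end{proof}

\begin{proof}[Proof of Lemma \ref{inv}]
Constants here depend only on $F$ and $\lambda$. Doubling an interval on one side multiplies the length of its image by at most $1+H$. Compare $[0,1]$ and $[x,x+1]$ with an interval containing both. This gives
\[
|F(x)|\le C(2+|x|)^C,\qquad|\log(F(x+1)-F(x))|\le C\log(2+|x|).
\]
The first bound shows that $F(\epsilon_1)$ has a finite moment of some positive order.

Let $\lambda'$ be the law of $F(\epsilon_1)$. Fix $x$ in the support of $\lambda$ and put $d_l=F(x+2^{-l})-F(x)$. By Definition 2,
\[
1+1/H\le d_{l-1}/d_l\le1+H,\qquad B(F(x),d_l/H)\subset F(B(x,2^{-l}))\subset B(F(x),Hd_l).
\]
With \eqref{tele}, this yields
\[
\delta_l(\lambda,x)\le\sum_{|j+\log_2d_l|\le C}\delta_j(\lambda',F(x)).
\]
As $l$ runs from $1$ to $m$, each $j$ occurs a bounded number of times. For a suitable integer $C'$, all but $C\log(2+|x|)$ of the indices that occur lie in $[1,C'm]$. Since $\delta_j\le1$, integration gives $V_m(\lambda)\le CV_{C'm}(\lambda')+C$. As $V_m(\lambda')$ is nondecreasing in $m$, the law $\lambda'$ satisfies \eqref{split}.
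\end{proof}

\end{document}
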